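\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\Kc}[2]{\mathcal{K}^{(#2)}_{#1}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Chebyshev Separators for Every Level of Parrilo's Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parrilo's hierarchy approximates the copositive cone from inside by cones $\Kc{n}{r}$ defined through sums
of squares. Shen and Zhong recently proved
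$\Kc{5}{1}\subsetneq\Kc{5}{2}\subsetneq\Kc{5}{3}\subsetneq\Kc{5}{4}$ with explicit rational witnesses, using
six certificates found and verified by computer. We give a short proof that can be checked by hand and that
applies at every level. For $r\ge2$, put $N=4r^4$, $m=\lceil N\sin^2(\pi/2r)\rceil$ and
$D=\diag(1/N,1/m,1/m,1,1)$. Then the scaled Horn matrix $DHD$ lies in $\Kc{5}{r}\setminus\Kc{5}{r-1}$.
Membership comes from combining the known level-one certificate with a Chebyshev polynomial. Exclusion comes
from restricting a hypothetical certificate to three lines and comparing it with a Chebyshev polynomial.
It follows that every gap of the hierarchy has nonempty interior, for every $n\ge5$.
\end{abstract}

\noindent\textbf{Keywords:} copositive matrix, Parrilo hierarchy, Horn matrix, Chebyshev polynomial

\noindent\textbf{MSC Classification:} 90C22, 90C23, 15B48, 41A17

\section{Introduction}\label{sec:intro}

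The copositive cone $\COP_n$ consists of the real symmetric $n\times n$ matrices whose quadratic form is
nonnegative on $\R^n_+$. Deciding whether a matrix belongs to it is co-NP-complete \cite{MK}. In optimization
it is therefore often replaced by one of Parrilo's cones \cite{Parrilo,dKP},
\[
  \Kc{n}{r}=\Bigl\{A\in\Sym^n:\ \bigl(\textstyle\sum_i x_i^2\bigr)^r\sum_{i,j}A_{ij}x_i^2x_j^2
  \ \text{is a sum of squares}\Bigr\},\qquad r=0,1,2,\dots
\]
These cones increase with $r$ and lie inside $\COP_n$. Each step up costs a larger semidefinite program, so
one wants to know whether each step also enlarges the cone.

For $n\le4$ it does not, because $\Kc{n}{0}=\COP_n$ \cite{Diananda}. For $n=5$ the Horn matrix $H$ lies in
$\Kc{5}{1}\setminus\Kc{5}{0}$ \cite{Diananda,Parrilo}. Taking up questions from \cite{GNP,BL}, Shen and Zhong
\cite[Theorems 3.1, 4.1 and 5.1]{SZ} found explicit rational matrices in $\Kc{5}{r}\setminus\Kc{5}{r-1}$ for
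$r=2,3,4$. Each of their three proofs uses a Gram matrix and a moment matrix, obtained numerically and then
verified by a program in exact arithmetic. The largest of these have orders $210$ and $126$. They ask whether
one construction can handle all levels, and whether every level is the first to contain some diagonal scaling
of $H$.

We prove their separation result without machine computation, and the same argument answers both questions.
The paper contains three results.
\begin{enumerate}
\item \textbf{An exclusion principle} (Proposition~\ref{prop:excl}): an inequality between two angles,
  read off from $D$, guarantees that $DHD\notin\Kc{5}{k}$.
\item \textbf{Every pair is strict} (Theorem~\ref{thm:main}): for each $r\ge2$, a rational scaling of $H$
  given in closed form lies in $\Kc{5}{r}\setminus\Kc{5}{r-1}$.
\item \textbf{Every gap is full-dimensional} (Corollary~\ref{cor:all}): for all $n\ge5$ and $r\ge1$, the set
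  $\Kc{n}{r}\setminus\Kc{n}{r-1}$ contains an explicit rational matrix and has nonempty interior.
\end{enumerate}
Our witnesses differ from the three shifted scalings used in \cite{SZ}. We do not re-certify those particular
matrices or the numerical range of shifts obtained there.

\smallskip
\emph{Context and related work.} The closest earlier work is \cite{SZ}, which already looks for separators near
unbalanced scalings of $H$.
\emph{Scalings.} Reznick \cite{Reznick} rescaled variables to show that no single denominator works in
Hilbert's 17th problem. Dickinson, D\"ur, Gijben and Hildebrand \cite{DDGH} showed that each fixed level misses
some scaling of $H$, and Schweighofer and Vargas \cite{SV} showed that each scaling lies in some level. As noted
in \cite[Theorem 8.1]{SZ}, these two theorems give infinitely many strict steps without locating them. Our proof
uses neither.
\emph{The first level.} Laurent and Vargas \cite{LV} determined which scalings of $H$ lie in $\Kc{5}{1}$.
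Lemma~\ref{lem:linear} is the easy half of their criterion, a weighted form of Parrilo's certificate. We also
borrow their idea of constraining a certificate through the zeros of the Horn form. Baek and Vargas \cite{BV}
have recently given explicit higher-level certificates for the matrices that encode stability numbers of graphs.
\emph{Chebyshev polynomials.} Stengle \cite{Stengle} used approximation theory to bound the degree of
positivity certificates. See \cite{HLM,Henrion} for recent work on univariate problems.
Lemma~\ref{lem:growth} is a variant of the classical extremal property of Chebyshev polynomials, with the
classical interpolation proof \cite{Rivlin}. Our contribution is the reduction of both membership and exclusion
to such univariate facts.

\smallskip
\emph{Roadmap.} Section~\ref{sec:prelim} proves four elementary lemmas. Section~\ref{sec:excl} derives the
exclusion principle and Section~\ref{sec:main} the separation theorem. Section~\ref{sec:gaps} treats larger
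matrices and perturbations.

\subsection*{Notation}
We write $\Sym^n$ for the real symmetric matrices of order $n$, $J$ for the all-ones matrix, $e_i$ for the unit
vectors, and $x^{\circ2}$ for $(x_1^2,\dots,x_n^2)$. For $I\subseteq\{1,\dots,n\}$ we put
$y^I=\prod_{i\in I}y_i$. Polynomials have real coefficients. When $n=5$, indices are cyclic.

\section{Preliminaries}\label{sec:prelim}

We first restate the hierarchy in the variables $y_i=x_i^2$ and move the scaling from the matrix to the
multiplier. We then prove one Chebyshev lemma for membership and one for exclusion.

\subsection{The Parrilo hierarchy in squared variables}

Let $\T$ be the set of $f\in\R[y_1,\dots,y_n]$ for which $f(x^{\circ2})$ is a sum of squares. It contains all
squares and all the variables $y_i$, and it is closed under sums and products. By definition, $A\in\Kc{n}{r}$
if and only if $(\sum_iy_i)^r\,y^\top Ay\in\T$. The following description of $\T$ is well known \cite{ZVP}.

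\begin{lemma}[Parity decomposition]\label{lem:parity}
Every $f\in\T$ has the form $f=\sum_{I\subseteq\{1,\dots,n\}}y^I\sigma_I$, where each $\sigma_I$ is a sum of
squares in $\R[y]$.
\end{lemma}

\begin{proof}
Let $f(x^{\circ2})=\sum_jg_j(x)^2$. Sort the monomials of $g_j$ by parity to write
$g_j=\sum_Ix^Ig_{j,I}(x^{\circ2})$. Keeping only the terms that are even in every variable gives
$f=\sum_Iy^I\sum_jg_{j,I}^2$.
\end{proof}

\subsection{The Horn form and its linear multipliers}

The Horn matrix $H\in\Sym^5$ has $H_{ij}=1$ for $j\in\{i-1,i,i+1\}$ and $H_{ij}=-1$ otherwise. Put
$h(y)=y^\top Hy$ and $L_i=y_{i-1}+y_i+y_{i+1}-y_{i+2}-y_{i-2}$. Comparing coefficients gives, for each $i$,
\begin{equation}\label{eq:horn}
  h=L_i^2+4\,(y_{i+1}y_{i+2}+y_{i-1}y_{i-2}-y_{i-1}y_{i+1}).
\end{equation}
For $a\in\R^5_+$ let $\ell_a=\sum_ia_iy_i$. If all $a_i$ are positive, let
\[
  H_a=DHD,\qquad D=\diag(1/a_1,\dots,1/a_5).
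\]
The substitution $x_i\mapsto\sqrt{a_i}\,x_i$ and its inverse preserve sums of squares. Hence
\begin{equation}\label{eq:scale}
  H_a\in\Kc{5}{r}\quad\Longleftrightarrow\quad\ell_a^{\,r}\,h\in\T .
\end{equation}

\begin{lemma}[Linear multipliers \cite{Parrilo,LV}]\label{lem:linear}
If $0\le a_i\le a_{i-1}+a_{i+1}$ for all $i$, then $\ell_ah\in\T$.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:horn} by $a_iy_i$ and sum over $i$:
\[
  \ell_ah=\sum_ia_iy_iL_i^2+4\sum_i(a_{i-1}+a_{i+1}-a_i)\,y_{i-1}y_iy_{i+1}.\qedhere
\]
\end{proof}

\subsection{Two Chebyshev lemmas}

For $k\ge1$ let $T_k$ be the Chebyshev polynomial, defined by $T_k(\cos\varphi)=\cos k\varphi$, and put
$S_k(\xi)=\frac12\bigl(1-T_k(1-2\xi)\bigr)$. This polynomial has degree $k$ and satisfies
\[
  S_k(\sin^2\varphi)=\sin^2k\varphi .
\]
In particular $S_k(0)=0$, and $0\le S_k\le1$ on $[0,1]$.

\begin{lemma}[Splitting a power]\label{lem:split}
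Let $r\ge2$ and $c=\sin^2\frac{\pi}{2r}$. For all $s,t\in\T$ there are $U,V\in\T$ with
\[
  (s+t)^r=(cs+t)\,U+t\,V .
\]
\end{lemma}

\begin{proof}
First regard $s,t$ as indeterminates, and consider the binary form of degree $r$
\[
  B(s,t)=(s+t)^r\,S_r\Bigl(\frac{cs+t}{s+t}\Bigr).
\]
Since $S_r(0)=0$, we have $B=(cs+t)U$ for a form $U$. Since $S_r(c)=1$, we have $(s+t)^r-B=tV$ for a form $V$.
For $s,t>0$ the argument of $S_r$ lies in $[0,1]$, so $0\le B\le(s+t)^r$. Thus $U,V\ge0$ on $\R^2_+$.

The binary forms $U(x_1^2,x_2^2)$ and $V(x_1^2,x_2^2)$ are nonnegative, hence sums of squares. By
Lemma~\ref{lem:parity}, each of $U,V$ has the form $\sigma_0+s\sigma_1+t\sigma_2+st\sigma_3$ with sums of squares
$\sigma_j\in\R[s,t]$. Such an expression lies in $\T$ when elements of $\T$ are substituted for $s$ and $t$.
\end{proof}

\begin{lemma}[Growth bound]\label{lem:growth}
Let $k\ge1$ and $0<\theta<\frac{\pi}{2k}$. Suppose that $f\in\R[t]$ satisfies $f(0)=0$ and
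\[
  0\le f(t)\le\bigl(1+(t-1)\sin^2\theta\bigr)^k\qquad\text{for all }t>1 .
\]
Then $f(1)\le\sin^2k\theta$.
\end{lemma}

\begin{proof}
The bounds force $\deg f\le k$. Put $c=\sin^2\theta$, $\lambda=1-c+ct$ and $\xi=ct/\lambda$. Then
$t/\lambda=\xi/c$ and $1/\lambda=(1-\xi)/(1-c)$, so $f(t)/\lambda^k=F(\xi)$ for a polynomial $F$ of degree at
most $k$. We have $F(0)=0$ and $F(c)=f(1)$. As $t$ runs through $(1,\infty)$, $\xi$ runs through $(c,1)$, so
$0\le F\le1$ on $[c,1]$.

The points $\xi_j=\sin^2\frac{j\pi}{2k}$, $1\le j\le k$, satisfy $c<\xi_1<\dots<\xi_k=1$. The value $S_k(\xi_j)$
is $1$ for odd $j$ and $0$ for even $j$. Therefore the polynomial $E=(S_k-F)/\xi$, of degree at most $k-1$,
satisfies $(-1)^{j-1}E(\xi_j)\ge0$. In Lagrange's formula
\[
  E(c)=\sum_{j=1}^kE(\xi_j)\prod_{i\ne j}\frac{\xi_i-c}{\xi_i-\xi_j},
\]
the $j$th product has sign $(-1)^{j-1}$. Hence $E(c)\ge0$, that is, $f(1)=F(c)\le S_k(c)=\sin^2k\theta$.
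\end{proof}

\section{An exclusion principle for Horn scalings}\label{sec:excl}

The sums of squares in Lemma~\ref{lem:parity} remain nonnegative outside the orthant. We use this to extract
from any certificate two univariate polynomials that vanish at $0$ and whose values at $1$ add up to $1$.
Lemma~\ref{lem:growth} shows that this is impossible in low degree.

\begin{proposition}\label{prop:excl}
Let $k\ge1$ and let $a\in\R^5$ have positive entries. Suppose that $\alpha,\beta\in(0,\frac\pi2)$ satisfy
\[
  \sin^2\alpha=\frac{a_2+a_4}{a_1+a_4},\qquad
  \sin^2\beta=\frac{a_5+a_4}{a_1+a_4},\qquad
  \alpha+\beta<\frac{\pi}{2k}.
\]
Then $H_a\notin\Kc{5}{k}$.
\end{proposition}

\begin{proof}
Rescale $a$ so that $a_1+a_4=1$, and write $\ell=\ell_a$. Suppose that $H_a\in\Kc{5}{k}$. By \eqref{eq:scale}
and Lemma~\ref{lem:parity}, $\ell^kh=\sum_Iy^I\sigma_I$. Group the terms as
\begin{equation}\label{eq:PQR}
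  \ell^kh=R+4y_5\,(y_4P+Q),
\end{equation}
where $R$ collects those with $5\notin I$, $4y_4y_5P$ those with $4,5\in I$, and $4y_5Q$ those with $5\in I$ and
$4\notin I$. For $y\in\R^5$ we then have
\begin{equation}\label{eq:signs}
  P(y),\,Q(y)\ge0\ \text{ if }y_1,y_2,y_3\ge0,\qquad\quad R(y)\ge0\ \text{ if }y_1,y_2,y_3,y_4\ge0 .
\end{equation}
Consider the three lines
\[
  u(t)=(1,\,t-1,\,0,\,t,\,0),\qquad v(t)=(1,\,0,\,0,\,t,\,t-1),\qquad w(t)=(1,\,0,\,t,\,0,\,t-1).
\]
They lie in $\R^5_+$ for $t\ge1$, and they satisfy $u(1)=v(1)$ and $v(0)=w(0)$. The case $i=2$ of
\eqref{eq:horn} reads $h=(y_1+y_2+y_3-y_4-y_5)^2+4(y_3y_4+y_1y_5-y_1y_3)$. It gives
\[
  h(u(t)+se_5)=s^2+4s,\qquad h(v(t))=4t(t-1),\qquad h(w(t))=0 .
\]
By the definition of the angles,
\[
  \ell(u(t))=1+(t-1)\sin^2\alpha,\qquad \ell(v(t))=1+(t-1)\sin^2\beta .
\]

\emph{The line $w$.} Here \eqref{eq:PQR} becomes $0=R(w(t))+4(t-1)Q(w(t))$. For $t>1$ both terms are nonnegative,
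so $Q(w(t))=0$. Being a polynomial in $t$, $Q(w(t))$ vanishes identically. In particular $Q(v(0))=Q(w(0))=0$.

\emph{The line $v$.} By \eqref{eq:signs}, $Q(v(t))\ge0$ for all real $t$. This polynomial vanishes at $0$, so it
is divisible by $t^2$. Thus $g(t)=Q(v(t))/t$ is a polynomial with $g(0)=0$. For $t>1$, dropping the nonnegative
terms involving $R$ and $P$ from \eqref{eq:PQR} gives
\[
  4(t-1)\,Q(v(t))\le4t(t-1)\,\ell(v(t))^k ,
\]
so $0\le g(t)\le\ell(v(t))^k$. Lemma~\ref{lem:growth} yields $g(1)\le\sin^2k\beta$.

\emph{The line $u$.} Fix $t\ge1$. The polynomial $s\mapsto R(u(t)+se_5)$ is nonnegative on $\R$ by
\eqref{eq:signs} and vanishes at $s=0$ by \eqref{eq:PQR}. Its derivative at $0$ is therefore zero. Evaluating
\eqref{eq:PQR} at $u(t)+se_5$ and comparing the coefficients of $s$ gives
\begin{equation}\label{eq:partition}
  \ell(u(t))^k=t\,P(u(t))+Q(u(t))\qquad(t\ge1).
\end{equation}
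Both terms on the right are nonnegative. So the polynomial $f(t)=tP(u(t))$ satisfies $f(0)=0$ and
$0\le f(t)\le\ell(u(t))^k$ for $t\ge1$. Lemma~\ref{lem:growth} yields $f(1)\le\sin^2k\alpha$.

Finally, put $t=1$ in \eqref{eq:partition}. Since $u(1)=v(1)$ and $0<k\beta<\frac\pi2-k\alpha$, we obtain
\[
  1=f(1)+g(1)\le\sin^2k\alpha+\sin^2k\beta<\sin^2k\alpha+\cos^2k\alpha=1 ,
\]
a contradiction.
\end{proof}

\section{An explicit separator for every pair}\label{sec:main}

We use weights of the form $a=(N,m,m,1,1)$. Lemma~\ref{lem:split} gives membership at level $r$ once
$m/N\ge\sin^2\frac{\pi}{2r}$. For large $N$, the angle $\beta$ is small and $\sin^2\alpha$ is close to $m/N$.
Choosing $m$ as small as membership allows therefore puts $\alpha+\beta$ near $\frac{\pi}{2r}$, which is below
the bound $\frac{\pi}{2(r-1)}$ needed for exclusion one level down.

\begin{theorem}\label{thm:main}
For $r\ge2$ let
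\[
  N=4r^4,\qquad m=\Bigl\lceil N\sin^2\frac{\pi}{2r}\Bigr\rceil,\qquad
  D_r=\diag\Bigl(\frac1N,\frac1m,\frac1m,1,1\Bigr).
\]
Then the rational matrix $M_r=D_rHD_r$ lies in $\Kc{5}{r}\setminus\Kc{5}{r-1}$. Hence
\[
  \Kc{5}{1}\subsetneq\Kc{5}{2}\subsetneq\Kc{5}{3}\subsetneq\Kc{5}{4}\subsetneq\Kc{5}{5}\subsetneq\cdots .
\]
\end{theorem}

\begin{proof}
Put $a=(N,m,m,1,1)$, $\theta=\frac{\pi}{2r}$ and $c=\sin^2\theta$. Then $M_r=H_a$ and $cN\le m<cN+1$.

\emph{Membership in $\Kc{5}{r}$.} Let $s=Ny_1$ and $t=m(y_2+y_3)+y_4+y_5$, so that $\ell_a=s+t$. The linear forms
$t$ and $cs+t$ have coefficient vectors $(0,m,m,1,1)$ and $(cN,m,m,1,1)$. In both vectors, every entry has a
neighbour at least as large as itself. So $th$ and $(cs+t)h$ lie in $\T$ by Lemma~\ref{lem:linear}. With
$U,V\in\T$ from Lemma~\ref{lem:split},
\[
  \ell_a^{\,r}h=U\cdot(cs+t)h+V\cdot th\in\T .
\]
By \eqref{eq:scale}, $M_r\in\Kc{5}{r}$.

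\emph{Exclusion from $\Kc{5}{r-1}$.} Let $\eta=\frac{\pi}{4r^2}$, and note that $\theta+\eta<\frac\pi2$. Concavity
of the sine on $[0,\frac\pi4]$ gives $\sin\eta\ge r^{-2}\sin\frac\pi4$, so $\sin^2\eta\ge2/N$. Therefore
\[
  \frac{2}{N+1}<\sin^2\eta,\qquad
  \frac{m+1}{N+1}<c+\frac2N\le\sin^2\theta+\sin^2\eta\le\sin^2(\theta+\eta).
\]
The last step holds because the difference of its two sides is $2\sin\theta\sin\eta\cos(\theta+\eta)\ge0$. The
angles in Proposition~\ref{prop:excl} thus exist and satisfy $\beta<\eta$ and $\alpha<\theta+\eta$. Hence
\[
  \alpha+\beta<\theta+2\eta=\frac\pi2\cdot\frac{r+1}{r^2}<\frac{\pi}{2(r-1)},
\]
and the proposition with $k=r-1$ gives $M_r\notin\Kc{5}{r-1}$.
\end{proof}

\begin{example}[The three pairs of Shen and Zhong]
For $r=2,3,4$ the number $N\sin^2\frac{\pi}{2r}$ equals $32$, $81$ and $512-256\sqrt2=149.96\ldots$, respectively.
The theorem gives
\begin{align*}
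  H_{(64,\,32,\,32,\,1,\,1)}&\in\Kc{5}{2}\setminus\Kc{5}{1},\\
  H_{(324,\,81,\,81,\,1,\,1)}&\in\Kc{5}{3}\setminus\Kc{5}{2},\\
  H_{(1024,\,150,\,150,\,1,\,1)}&\in\Kc{5}{4}\setminus\Kc{5}{3}.
\end{align*}
In the first two cases, the splittings behind membership are
\[
  (s+t)^2=\bigl(\tfrac s2+t\bigr)\cdot2s+t\cdot t,\qquad
  (s+t)^3=\bigl(\tfrac s4+t\bigr)(2s-t)^2+t\cdot\tfrac{27}{4}st .
\]
\end{example}

\begin{remark}[No shift is needed]
The witnesses in \cite{SZ} are shifted into the interior of the upper cone so that numerical Gram matrices can
be rounded. Our argument involves no rounding, and the zeros of $h$ on the lines $u$ and $w$ are what make the
exclusion proof work. This is why we stay with unshifted scalings.
\end{remark}

\section{Larger matrices and full-dimensional gaps}\label{sec:gaps}

The separators extend to all larger orders and persist under small nonnegative perturbations. Let $M_1=H$ be the
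classical element of $\Kc{5}{1}\setminus\Kc{5}{0}$ \cite{Diananda,Parrilo}. For $n\ge5$ and $r\ge1$, define
$M_{r,n}\in\Sym^n$ by repeating the last row and column of $M_r$. Its $(i,j)$ entry is
$(M_r)_{\min(i,5),\min(j,5)}$.

\begin{corollary}\label{cor:all}
Let $n\ge5$ and $r\ge1$. Then $M_{r,n}\in\Kc{n}{r}\setminus\Kc{n}{r-1}$. Moreover, $M_{r,n}+\varepsilon J$ is an
interior point of this set for all sufficiently small $\varepsilon>0$.
\end{corollary}

\begin{proof}
For each $k$, the polynomial $(y_1+\dots+y_n)^k\,y^\top M_{r,n}y$ arises from its five-variable counterpart by
the substitution $y_5\mapsto y_5+\dots+y_n$. This substitution preserves $\T$ by Lemma~\ref{lem:parity}. Setting
$y_6=\dots=y_n=0$ undoes it and also preserves $\T$. So $M_{r,n}\in\Kc{n}{k}$ if and only if $M_r\in\Kc{5}{k}$,
which proves the first claim.

If $E\in\Sym^n$ has positive entries, then $y^\top Ey\in\T$, so $M_{r,n}+E\in\Kc{n}{r}$. The cone $\Kc{n}{r-1}$
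is closed, because the sums of squares of forms of a fixed degree form a closed cone. Hence there is $\delta>0$
such that $M_{r,n}+E\notin\Kc{n}{r-1}$ whenever all entries of $E$ lie in $(0,\delta)$. These matrices $E$ form an
open set that contains $\varepsilon J$ for $0<\varepsilon<\delta$.
\end{proof}

\section{Conclusions}

For $n\ge5$, each level of Parrilo's hierarchy is strictly larger than the one before. For $n=5$, each level
$r\ge1$ is the first to contain some rational scaling of the Horn matrix. This settles the first and third
questions in the conclusions of \cite{SZ}. Their second question, on strict improvement of the stability-number
bounds of a graph at a prescribed level, is not addressed here. We have also not determined the exact level of
an arbitrary scaling $H_a$, which would extend the criterion of \cite{LV} beyond level one.

\end{document}
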